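\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hmargin=1in,vmargin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\mis}{\mathrm{mis}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Sequential identification of missing data mechanisms:\\ a proof by imputation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model for nonignorable missing data can be assembled from separate identifying assumptions, one for each block of variables. Sadinle and Reiter proved that the assembled model is non-parametric saturated whenever each assumption is. We give a simpler proof. We draw an incomplete record from the observed-data distribution and fill in its blanks block by block. The theorem follows because nothing that has been drawn is ever changed. The construction gives the same full-data distribution as the original one, and it does not need the original nesting condition on the missingness indicators.
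\end{abstract}

\textit{Key words and phrases:} Extrapolation distribution; Identification; Imputation; Missing not at random; Non-parametric saturated.

\section{Introduction}

Incomplete data do not determine the joint distribution of the study variables and their missingness indicators, known as the {\em full-data distribution}. What the data leave open has to be settled by assumption. Ideally, the assumptions select a full-data distribution while leaving the {\em observed-data distribution} unrestricted, in which case the model is {\em non-parametric saturated} (NPS; \citealp{Robins97}). \citet[Theorem 1]{SR18} showed that this property survives when different assumptions are imposed in turn on different blocks of variables.

Their construction sums out a missingness indicator once later assumptions stop conditioning on it. Those indicators must then be put back. For this, they track the step at which each indicator was dropped, adopt an extra conditional independence assumption, and multiply by the resulting conditional probabilities. Finally, they integrate the product over the missing values, from the last block to the first, to check that it returns the observed-data density.

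We present a proof in which no indicator is dropped, so that none of these steps arises. We start from a random record that has the observed-data distribution, and use each assumption only to impute the blanks in its own block. Saturation then holds by construction, and each assumption is verified by one application of the product rule.

The ingredients of this argument are familiar. Writing a full-data density as the observed-data density times an extrapolation density is the pattern mixture viewpoint of \citet{Little93} and \citet{DanielsHogan08}, which \citet[Section 2.2]{SR18} also describe. \citet{ChenSadinle19} specify extrapolation densities one variable at a time under donor-based restrictions, and \citet{KarvanenTikka24} relate imputation kernels to identification of the full-data distribution. Each of our steps is an instance of the classical gluing of two distributions along a common margin \citep[see][Chapter 1]{Villani09}. Our contribution is to see that this viewpoint proves the sequential identification theorem directly. Among later arguments for related models, that of \citet{SR19} again drops indicators and restores them. \citet[Section 3]{SakiFaghihi26} give a short proof of saturation by inverting the recording steps, for the special case of the permutation model of \citet{Robins97} on positive finite tables.

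Section \ref{s:background} sets out the notation and the hypothesis on each block. Section \ref{s:strategy} contains the construction and the proof, followed by a comparison with the original construction. Section \ref{s:applications} works through two examples, and Section \ref{s:discussion} concludes.

\section{Notation and Background}\label{s:background}

\subsection{Notation}

Let $X$ be a vector of $p$ study variables and $M\in\{0,1\}^p$ the vector of their missingness indicators, with $1$ meaning missing. The {\em materialized} vector $X^*$ is $X$ with each missing entry replaced by the symbol $*$. Thus $X^*$ determines $M$, and its distribution is the observed-data distribution.

Partition $\{1,\dots,p\}$ into blocks $B_1,\dots,B_K$. We write $X_k$, $M_k$ and $X_k^*$ for the subvectors in block $k$, and put $X_{<k}=(X_1,\dots,X_{k-1})$, $X^*_{>k}=(X^*_{k+1},\dots,X^*_K)$, and so on. For a set $R\subseteq\{1,\dots,p\}$, $M_R$ collects the indicators with index in $R$. Let $X_k^{\mis}$ be the missing entries of $X_k$. Then $(X_k,M_k)$ and $(X_k^*,X_k^{\mis})$ are two ways of listing the same information, and we identify them. Lower case letters denote values.

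Each study variable has a $\sigma$-finite dominating measure and indicators have counting measure. The symbol $*$ and the empty vector have unit mass. All densities are taken with respect to products of these measures, and identities between densities hold up to null sets. For each joint distribution we fix one version of each conditional density.

\subsection{Non-Parametric Saturated Assumptions}

Let $R_0=\emptyset$, and for $1\le k<K$ let $R_k$ be any subset of $B_1\cup\dots\cup B_k$. The assumption $A_k$ for block $k$ concerns the conditional distribution of $(X_k,M_k)$ given
$$Z_k=(X_{<k},\,M_{R_{k-1}},\,X^*_{>k}).$$
The following is the hypothesis that \citet{SR18} place on it.

\begin{definition}[NPS Assumption]\label{def:nps}
The assumption $A_k$ is NPS if, from a given conditional density $g(x_k^*\mid z_k)$, it yields a conditional density $g_{A_k}(x_k,m_k\mid z_k)$ that satisfies $A_k$ and has margin $g_{A_k}(x_k^*\mid z_k)=g(x_k^*\mid z_k)$.
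\end{definition}

A joint density is a margin times a conditional density, so for an NPS assumption
\begin{equation}\label{eq:factor}
g_{A_k}(x_k,m_k\mid z_k)=g(x_k^*\mid z_k)\,q(x_k^{\mis}\mid x_k^*,z_k).
\end{equation}
Here the {\em extrapolation density} $q$ is $g_{A_k}$ divided by its integral over $x_k^{\mis}$. Where that integral is zero or infinite, we let $q$ be any fixed density for the missing entries.

\begin{definition}[Encoding]\label{def:encode}
A full-data density $\tilde f$ encodes $A_k$ if $\tilde f(x_k,m_k\mid z_k)=g_{A_k}(x_k,m_k\mid z_k)$, where $g(x_k^*\mid z_k)=\tilde f(x_k^*\mid z_k)$.
\end{definition}

\section{Sequential Imputation Strategy}\label{s:strategy}

\subsection{Description}\label{ss:description}

Given an observed-data density $f$ and NPS assumptions $A_1,\dots,A_K$, we generate $(X,M)$ as follows.

{\em Step $0$}. Draw $X^*$ from $f$. This fixes $M$ and the observed entries of $X$.

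{\em Step $k$}, for $k=1,\dots,K$. The earlier steps have generated $(X_{<k},M_{<k},X^*_{\ge k})$, which has $(X_k^*,Z_k)$ as a subvector. Let $g_k$ be the conditional density of $X_k^*$ given $Z_k$, and let $q_k$ be the extrapolation density in \eqref{eq:factor} for $g=g_k$. Given all earlier draws, draw $X_k^{\mis}$ from $q_k(\,\cdot\mid X_k^*,Z_k)$.

After Step $k$, the variables drawn have joint density $fq_1\cdots q_k$, so the conditional density needed in the next step exists. After Step $K$, no blanks remain, and $(X,M)$ has density
\begin{equation}\label{eq:full}
\tilde f(x,m)=f(x^*)\prod_{k=1}^K q_k(x_k^{\mis}\mid x_k^*,z_k).
\end{equation}

\begin{remark}\label{rem:domain}
The assumption $A_k$ is applied to the single input $g_k$. If it is available only for some inputs, such as strictly positive ones, it suffices that $g_k$ be one of them. The construction has no positivity requirement of its own.
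\end{remark}

\subsection{Non-Parametric Saturation}

\begin{theorem}\label{th:main}
Let $R_k\subseteq B_1\cup\dots\cup B_k$ for $k<K$. For $k=1,\dots,K$, let $A_k$ be an NPS assumption on the distribution of $(X_k,M_k)$ given $Z_k=(X_{<k},M_{R_{k-1}},X^*_{>k})$. Then for every observed-data density $f$ there is a full-data density $\tilde f$, namely \eqref{eq:full}, that encodes $A_1,\dots,A_K$ and satisfies $\tilde f(x^*)=f(x^*)$.
\end{theorem}

\begin{proof}
No step changes a value drawn earlier. Hence at the end $X^*$ still has density $f$, and $X_k^*$ given $Z_k$ still has density $g_k$. The draw of $X_k^{\mis}$ depends on the earlier draws only through $(X_k^*,Z_k)$, so its conditional density given this pair is $q_k$. By the product rule and \eqref{eq:factor},
\[
\tilde f(x_k,m_k\mid z_k)=g_k(x_k^*\mid z_k)\,q_k(x_k^{\mis}\mid x_k^*,z_k)=(g_k)_{A_k}(x_k,m_k\mid z_k).\qedhere
\]
\end{proof}

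Since $f$ can be recovered from $\tilde f$, the map $f\mapsto\tilde f$ is one-to-one. Theorem 1 of \citet{SR18} is the case of Theorem \ref{th:main} in which the sets $R_k$ satisfy the nesting condition
\begin{equation}\label{eq:nested}
R_k\subseteq R_{k-1}\cup B_k,\qquad 1\le k<K.
\end{equation}
Its proof is therefore complete, and does not rely on anything below.

\subsection{Connection with the Construction of \citet{SR18}}

Under \eqref{eq:nested}, we recover the particular density built by \citet{SR18}, together with their observation that the assumptions determine the distribution of the study variables. Let $S_k=(R_{k-1}\cup B_k)\setminus R_k$ index the indicators that they drop after block $k$.

\begin{proposition}\label{prop:same}
Suppose that \eqref{eq:nested} holds. All full-data densities that have observed-data density $f$ and encode $A_1,\dots,A_K$ give the same distribution to $(X_k,M_k,Z_k)$ for each $k$, and hence to $X$. Moreover, \eqref{eq:full} can be written as
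\begin{equation}\label{eq:SR}
\tilde f(x,m)=\tilde f(x,m_{R_{K-1}},m_K)\prod_{k=1}^{K-1}\tilde f(m_{S_k}\mid x_{\le k},m_{R_k},x^*_{>k}).
\end{equation}
\end{proposition}

\begin{proof}
Take any such density, and let $u_k$ and $v_k$ be its margins for $(X_k^*,Z_k)$ and $(X_k,M_k,Z_k)$. By Definition \ref{def:encode}, $u_k$ determines $v_k$. By \eqref{eq:nested}, for $k<K$ the vector $(X_k,M_k,Z_k)$ consists of $(X^*_{k+1},Z_{k+1})$ and $M_{S_k}$, so $u_{k+1}$ is the sum of $v_k$ over $m_{S_k}$. As $u_1=f$, the first claim follows by induction.

Now take the density to be $\tilde f$, and let $c_k$ be the $k$th factor of the product in \eqref{eq:SR}. Then $v_k=u_kq_k$ for all $k$, and $v_k=c_ku_{k+1}$ for $k<K$. Therefore
\[
\tilde f=u_1q_1\cdots q_K=c_1u_2q_2\cdots q_K=\dots=c_1\cdots c_{K-1}v_K.\qedhere
\]
\end{proof}

The recursion $u_k\mapsto v_k\mapsto u_{k+1}$ is the one in Section 3.1 of \citet{SR18}, where $v_k$ is denoted $f_{A_{\le k}}$. Hence \eqref{eq:SR} is the density in their equation (2).

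\section{Applications}\label{s:applications}

In both examples each block is one categorical variable, and $A_k$ is $X_k\indep M_k\mid Z_k$. Provided that $\mathbb P(M_k=0\mid Z_k)>0$, this assumption is NPS. Its extrapolation density imputes a missing $X_k$ from the distribution of $X_k$ given $Z_k$ and $M_k=0$.

\subsection{Sequential Imputation for Two Categorical Variables}

\begin{example}
We obtain Examples 1 and 2 of \citet{SR18} in one calculation. Write $\pi_{ijm_1m_2}$ for the probability of $(X_1,X_2,M_1,M_2)=(i,j,m_1,m_2)$, with a subscript $+$ denoting summation. Suppose that the observable probabilities $\pi_{ij00}$, $\pi_{i+01}$, $\pi_{+j10}$ and $\pi_{++11}$ are positive.

Step 1 fills a missing $X_1$ with the value $i$ with probability $\pi_{ij00}/\pi_{+j00}$ if $X_2^*=j$, and with probability $\pi_{i+01}/\pi_{++01}$ if $X_2^*=*$. After this step, the event $(X_1,X_2^*,M_1)=(i,j,m_1)$ has probability $w_{ijm_1}=\pi_{+jm_10}\,\pi_{ij00}/\pi_{+j00}$. Step 2 fills a missing $X_2$ with the value $j$ with probability
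$$
r(j\mid i,m_1)=
\begin{cases}
w_{ijm_1}/w_{i+m_1}, & \text{if } R_1=\{1\};\\
w_{ij+}/w_{i++}, & \text{if } R_1=\emptyset.
\end{cases}
$$
In either case, the distribution of the study variables is
$$
\mathbb P(X_1=i,X_2=j)=w_{ij+}+\frac{\pi_{i+01}}{\pi_{++01}}\sum_{m_1=0}^1\pi_{++m_11}\,r(j\mid i,m_1).
$$
\end{example}

\subsection{Sequential Imputation without Nesting}

Theorem \ref{th:main} does not use \eqref{eq:nested}. The next example shows that this condition cannot be omitted from the uniqueness statement in Proposition \ref{prop:same}.

\begin{example}\label{ex:nonnested}
Take three binary variables, with $R_1=\emptyset$ and $R_2=\{1\}$. The assumptions are
$$
X_1\indep M_1\mid X_2^*,X_3^*;\qquad X_2\indep M_2\mid X_1,X_3^*;\qquad X_3\indep M_3\mid X_1,X_2,M_1.
$$
If the observed-data distribution is strictly positive, so is the distribution after each step. By Theorem \ref{th:main} and Remark \ref{rem:domain}, the assumptions are compatible with every such observed-data distribution.

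However, they need not determine the distribution of $X$. Let $X_1,M_1,M_2,M_3,C$ be independent fair bits, and let $E$ be a further independent bit with $\mathbb P(E=1)=1/4$. Set $X_3=M_1+E \pmod 2$. In a first population let $X_2=C$. In a second, let $X_2=M_1$ when $M_2=M_3=1$, and $X_2=C$ otherwise. The two differ only where $X_2$ is missing, so they share one observed-data distribution, and it is strictly positive.

Both populations satisfy all three assumptions. The first holds because $X_1$ is independent of $(X_2,X_3,M)$. The second holds because $X_2$ is a fair bit given $(X_1,X_3^*,M_2)$: these variables say nothing about $C$, and when $M_2=M_3=1$ they say nothing about $M_1$. The third holds because $E$ is independent of $(X_1,X_2,M)$. Yet $\mathbb P(X_2=X_3)$ equals $1/2$ in the first population and $\frac34\cdot\frac12+\frac14\cdot\frac34=\frac9{16}$ in the second.
\end{example}

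\section{Discussion}\label{s:discussion}

The proof of Theorem \ref{th:main} uses one feature of the conditioning variables: $Z_k$ is already known when block $k$ is imputed. This is why the assumptions cannot conflict with one another or with the observed data. Nesting serves a different purpose, which is to make the distribution of the study variables unique. Without it, \eqref{eq:full} remains a saturated model. As Example \ref{ex:nonnested} shows, its conclusions about $X$ may then rest in part on the choice to impute block $k$ from $(X_k^*,Z_k)$ alone.

The construction also suggests a way to carry out sensitivity analyses. Given estimates of the densities $q_k$, each incomplete record can be completed in one pass through the blocks. Estimating those densities from a finite sample is a separate problem, which we have not considered.

\end{document}
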